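\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,palatino}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openquestion}{Open Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Verifying Farness with Short Proofs:\\
Provers, Rounds and Fresh Samples All Matter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Polgar, Singh, Thyagarajan and Yang showed that constantly many
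samples suffice to verify that two distributions are far in total variation.
They asked which other tasks are this cheap, whether samples can be amortized,
and what additional provers can contribute. We prove three unconditional lower
bounds for statistically sound, private-coin protocols with one prover.

(1) On the Hamming cube with $k$ points, verifying that the normalized
Wasserstein distance is at least $1/4$ rather than at most $\eps\le1/40$ takes
$k^{\Omega(\eps)}$ samples or prover bits, in any number of rounds. With two
provers who both know the input, $O(1)$ samples and $\polylog k$ bits suffice.

(2) For records with $m$ attributes over an alphabet of size $q$, verifying
farness in each attribute takes $\Omega(m)$ whole records, provided $m$ and the
prover's communication are at most $q^{1/72}$. With two provers as above,
$O(1)$ records suffice.

(3) For every fixed $r$, there is a farness task on a domain of size $k$ that
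takes $O(1)$ samples and $O(\log k)$ bits in $r+1$ rounds, but
$k^{\Omega(1/r)}$ samples or prover bits in $r$ rounds.
\end{abstract}

\section{Introduction}

A buyer, Arthur, has a few trusted records from a dataset. A seller, Merlin,
knows the whole dataset and wants to convince him of some statistical claim
about it. In the model of Chiesa and Gur~\cite{CG18}, even the claim that a
distribution on $k$ points is uniform requires Arthur to hold $\Omega(\sqrt k)$
samples. Canonne, Polgar, Singh, Thyagarajan and Yang~\cite{CPSTY26} observed
that claims of \emph{farness} can be much cheaper. To verify that $p_0$ and
$p_1$ are far in total variation, Arthur draws a sample from one of them and
asks Merlin which one it was. This uses one sample, one round, and one bit from
Merlin.

There is reason to hope for much more. Suppose that farness is witnessed by a
distinguisher from some known class, such as a Lipschitz function, a decision
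tree, or one classifier for each attribute. If Merlin writes the distinguisher
down, Arthur can check it on $O(1)$ samples, and he can use the same samples
again for the next claim. The difficulty is that the distinguisher may be as
large as the dataset that Merlin is trying to sell. For total variation,
interaction removes the need to send it.

\begin{framed}\centering
\noindent Can interaction always replace the long proof, while keeping the
number of samples constant?
\end{framed}

We show that with one prover and statistical soundness it cannot. The examples
address three directions raised in~\cite{CPSTY26}: the range of dual tasks that
are cheap to verify, the amortization of samples across claims, and the power
of multiple provers.

\subsection{Our contributions}

The \emph{cost} of a one-prover protocol is the larger of the number of samples
and the number of bits sent by Merlin. Our lower bounds allow Arthur private
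coins, unlimited computation, and arbitrarily long messages that depend on all
his samples jointly. We have not optimized the constants in the exponents.

\paragraph{Two provers are exponentially stronger than one.}
Extra provers never reduce the number of samples when communication is free,
since one prover can describe all their strategies. With short proofs the
situation changes, already for the Wasserstein (earth mover's) distance. For
distributions on $\{0,1\}^d$, let $W(p_0,p_1)$ be the least expected fraction
of differing coordinates over all couplings.

\begin{theorem}[Wasserstein farness; informal version of
Theorem~\ref{thm:w} and Corollary~\ref{cor:two}]
Let $k=2^d$ and $0<\eps\le1/40$. Verifying $W\ge1/4$ against $W\le\eps$ with
one prover has cost $k^{\Omega(\eps)}$, in any number of rounds. With two
provers who both know $p_0$ and $p_1$, it takes $O(1)$ samples and
$\polylog k$ bits.
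\end{theorem}

The lower bound holds even if the yes-inputs have supports at Hamming distance
at least $d/4$. For that version the cost is $k^{\Theta(\eps)}$. In particular,
one prover at cost $\poly(d)$ can certify the Wasserstein distance only up to a
factor $\Omega(d/\log d)$, whereas total variation already approximates it
within a factor $d$.

\paragraph{Samples cannot be amortized.}
Let $p_0,p_1$ be distributions on rows with $m$ columns, and let Merlin claim
that they are far in each column. One row contains a sample of every column, so
a few rows might seem enough for all $m$ claims.

\begin{theorem}[Direct sum; informal version of Theorem~\ref{thm:sum} and
Corollary~\ref{cor:two}]
Let the column alphabet have size $q$. Suppose that $m$, and the number of bits
that Merlin sends, are at most $q^{1/72}$. Then with one prover and $s\le m$
sampled rows, the best possible difference between completeness and soundness
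is $s/(2m)+o(1)$, as $q\to\infty$. With two provers who both know the input,
$O(1)$ rows and $\poly(m,\log q)$ bits verify all $m$ claims.
\end{theorem}

The value $s/(2m)$ is achieved by spending a fresh row on each of $s$ random
columns. That protocol is therefore optimal, including its leading constant.
Cryptographic assistance is proposed in~\cite{CPSTY26} as a way to reach a
subconstant number of samples per claim. The theorem shows that some change of
model is necessary, and that a second prover is enough.

\paragraph{Every round helps.}
The constant-sample protocol for total variation has a single round. No fixed
number of rounds suffices in general.

\begin{theorem}[Round hierarchy; informal version of Theorem~\ref{thm:rounds}]
For every fixed $r\ge1$ and infinitely many domain sizes $k$, there is an
explicit farness task that can be verified with one prover in $r+1$ rounds,
using $O(1)$ samples and $O(\log k)$ bits. Its optimal one-prover cost in $r$
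rounds is $k^{\Theta(1/r)}$.
\end{theorem}

\paragraph{The method.}
All three lower bounds turn the honest Merlin into a cheating one. We assemble
the input from many independent blocks, so that Arthur sees at most one sample
from each. A hybrid argument then lets us study one sample at a time, however
Arthur combines his samples in his messages.

We call a sample \emph{exposed} once the transcript gives it a large posterior
density. For our yes-inputs, the honest Merlin can say almost nothing that is
correlated with a sample before it is exposed. A cheater can therefore play an
imaginary yes-input until that moment, and then replace it by one that agrees
with both the sample and the transcript. We design no-inputs on which he
recognizes the sample in time.

\subsection{Definitions: cost, gap, and games with hints}

An input is a pair $(p_0,p_1)$ of distributions on a known domain of size $k$.
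A task specifies disjoint sets of yes-inputs and no-inputs. Arthur may draw
samples from either distribution, adaptively. Merlin knows the input and is
computationally unbounded. A \emph{round} is a possibly empty message from
Arthur followed by a nonempty reply.

A protocol has \emph{completeness} $\alpha$ if on every yes-input some prover
makes Arthur accept with probability at least $\alpha$. It has
\emph{soundness} $\beta$ if on every no-input no prover makes him accept with
probability above $\beta$. Its \emph{gap} is $\alpha-\beta$, and it
\emph{verifies} the task if $\alpha\ge2/3$ and $\beta\le1/3$. It has
\emph{cost} $t$ if Arthur draws at most $t$ samples and Merlin sends at most
$t$ bits in total. Such a protocol has at most $t$ rounds.

In a two-prover protocol, Merlin and Nimue share randomness but do not see each
other's conversations. Here \emph{both know the whole input}. This differs from
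the two-prover farness protocols of~\cite{CPSTY26}, in which each honest prover
knows only one of the distributions.

The next definition describes what happens to a single sample.

\begin{definition}[Hints and games]
Let $V$ be a finite set. A \emph{hint} is a finitely supported random variable
$H$ that specifies a distribution $D_H$ on $V\times\{0,1\}$, such that
$\E D_H$ is uniform.

In an \emph{$(r,c)$-game} $G$, a randomized referee holds a secret
$x=(v,b)\in V\times\{0,1\}$. We call $b$ its \emph{label}. The referee
interacts with a player for $r$ rounds and then accepts or rejects. Each reply
of the player comes from a fixed set of size at most $2^c$, where $c\ge1$. The
\emph{value} $\val(G,H)$ is the largest acceptance probability achievable when
the player sees $H$ and $x\sim D_H$.
\end{definition}

\section{Related Work}

Chiesa and Gur~\cite{CG18} give two general lower-bound arguments. The first
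simulates the honest prover for a fixed yes-input. It ignores communication, so
it gives only constant bounds for our tasks. The second turns a public-coin
protocol into a tester, and does not apply to private coins. Herman and
Rothblum verify all label-invariant properties with $\widetilde O(\sqrt k)$
samples and communication~\cite{HR22}, and give computationally sound arguments
for general efficiently decidable properties~\cite{HR25}. Our lower bounds do
not apply to such arguments.

The closest works are~\cite{CPSTY26} and the independent paper of Goldreich,
Herman and Rothblum~\cite{GHR25}, which trades verifier samples against prover
samples for total variation farness. Bun, Desai and Ferreira
Pinto~\cite{BDF26} study testing relative to a class of distinguishers and
connect it to PAC verification. Gur and Rothblum~\cite{GR17} prove a hierarchy
theorem for interactive proofs of proximity to \emph{strings}, separating $r$
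rounds from $O(r^2)$ rounds.

Several ideas in our proofs come from other areas. That a short message says
little about a well-spread position underlies the one-server lower bound for
private information retrieval~\cite{CGKS98}. Treating likely positions
separately from the rest is familiar from attacks on key agreement~\cite{BM09},
presampling~\cite{Unr07} and lifting~\cite{GPW17}. Our Wasserstein instance is
the usual hard instance for near-neighbor search, and its analysis through the
noise operator follows~\cite{MNP07,PTW10}. The matching protocol uses the
bit-sampling hash of~\cite{IM98}. The round hierarchy uses a pointer-chasing
induction in the manner of~\cite{NW93}. The two-prover protocol is assembled
from standard tools~\cite{BFLS91,FRS94,BGHSV06,Din07}. Our contribution is the
construction of cheating provers against verifiers that hold many private
samples, and the separations that follow from it.

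\subsection{Future Directions}

\begin{openquestion}
Can Wasserstein farness be verified with $O(1)$ samples and $\polylog k$ bits
when the honest Merlin knows only $p_0$ and the honest Nimue only $p_1$?
\end{openquestion}

\begin{openquestion}
Our direct sum theorem has $k=q^m$, so there are fewer claims than bits in a
record. Does a direct sum theorem hold for $k^{\Omega(1)}$ farness claims about
the same data?
\end{openquestion}

\section{Preliminaries}

We write $z_+=\max(z,0)$. Densities are taken with respect to the uniform
distribution, and information is measured in nats. We use Pinsker's inequality
and the joint convexity of $\KL$. We also use its superadditivity: the
divergence from a product distribution is at least the sum of the divergences
of the marginals.

\begin{lemma}[Hypercontractivity; see {\cite[Chapters 9--10]{OD14}}]
\label{lem:hyper}
Let $v$ be uniform on a Hamming cube, and obtain $v'$ by flipping each
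coordinate independently with probability $\eta\le1/2$. For every $f\ge0$,
\[
\E[f(v)f(v')]\le\bigl(\E f(v)^{2-2\eta}\bigr)^{1/(1-\eta)}.
\]
\end{lemma}

The next two results are needed only for the two-prover protocol.

\begin{lemma}[Low-degree extension; see~\cite{BFLS91}]\label{lem:ldc}
There is a polynomial-time systematic encoding
$\mathrm{Enc}\colon\{0,1\}^n\to\{0,1\}^{\poly(n)}$ with a nonadaptive decoder
that makes $\polylog n$ queries. Given an index $i$ and a word at relative
distance $\gamma\ge0$ from $\mathrm{Enc}(w)$, the decoder outputs $w_i$ with
probability at least $1-\gamma\polylog n$. The distribution of each single
query does not depend on $i$.
\end{lemma}

\begin{lemma}[PCPs of proximity~\cite{BGHSV06,Din07}]\label{lem:pcpp}
For every circuit $C$ there is a nonadaptive verifier that makes $O(1)$ queries
to an input $y$ and a proof of length $\poly(|C|)$, with the following
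guarantees. If $C(y)=1$, some proof is always accepted. If $y$ has relative
distance $\gamma$ from $C^{-1}(1)$, every proof is rejected with probability
$\Omega(\gamma)$.
\end{lemma}

\section{Building a cheating Merlin}

\subsection{From many samples to one}

Fix a protocol $\Pi$ of integer cost $t\ge2$, and put $L=t^3$. Independent
hints $H_1,\dots,H_L$ define an input on $[L]\times V$ as follows. Draw a
uniform \emph{block} $i\in[L]$ and then $(v,b)\sim D_{H_i}$. Let $p_0$ and
$p_1$ be the laws of $(i,v)$ given $b=0$ and given $b=1$. If one of the labels
has probability zero, we count the input as neither yes nor no.

We associate with $\Pi$ a game $G_\Pi$ with $L$ secrets
$x_i=(v_i,b_i)\sim D_{H_i}$, drawn independently. The referee first prepares
$t$ samples for each label. To prepare one with label $b$, he draws uniform
blocks until he finds $i$ with $b_i=b$, and keeps $(i,v_i)$. He rejects if he
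ever draws the same block twice. Otherwise he runs Arthur, handing him prepared
samples on request.

\begin{lemma}\label{lem:blocks}
Let $\Pi$ have completeness $\alpha$ and soundness $\beta$, and let the player
in $G_\Pi$ see all the hints.
\begin{itemize}
\item If the input is a yes-input with probability at least $1-\delta$, some
player wins with probability at least $\alpha-\delta-8/t$.
\item If the input is a no-input with probability at least $1-\delta$, every
player wins with probability at most $\beta+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Had the referee drawn afresh from $D_{H_i}$ at each visit to block $i$, he
would have produced independent samples from $p_0$ and $p_1$. So the game and
the protocol can be coupled to agree unless a block repeats, in which case the
game rejects. This proves the second item.

Averaged over the hints, the labels found in new blocks are independent fair
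bits. Let $Y$ be a sum of $2t$ independent geometric variables of mean $2$. A
block repeats with probability at most $\E\binom Y2/L=8t^2/L=8/t$. Playing the
honest strategy now proves the first item.
\end{proof}

\begin{lemma}[Hybrid lemma]\label{lem:hybrid}
Suppose that $L$ independent copies of $H$ give a yes-input, and $L$
independent copies of $H'$ give a no-input, each with probability $1-O(1/t)$.
Suppose also that
\[
\val(G,H')\ge\val(G,H)-O(t^{-4})\qquad\text{for every $(r,2t)$-game $G$.}
\]
Then every $r$-round protocol of cost $t$ has gap $O(1/t)$.
\end{lemma}

\begin{proof}
In $G_\Pi$, change the hints from $H$ to $H'$ one block at a time. To analyze
the change in block $i$, let the referee himself generate the hints and secrets
of all other blocks, and include those hints in his first message. The result
is an $(r,2t)$-game with the single secret $x_i$. Its values under $H$ and $H'$
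are the values of the two consecutive hybrids. The total loss is therefore
$L\cdot O(t^{-4})=O(1/t)$, and Lemma~\ref{lem:blocks} applies.
\end{proof}

\subsection{Waiting for exposure}

Fix an $(r,c)$-game, a hint $H$ and a deterministic player $P$. In the
\emph{real run}, $x\sim D_H$. In the \emph{blind run}, $x$ is uniform and
independent of $H$. Write $\tau_j=(z_1,a_1,\dots,z_j,a_j)$ for the first $j$
rounds, where the $z$'s are the referee's messages. Let $B(\tau_j)$ be the set
of hint values on which $P$ answers $z_1,\dots,z_j$ with $a_1,\dots,a_j$.

The transcript equals $\tau_j$ exactly when $H\in B(\tau_j)$ and a separate
condition holds on $x$ and the referee's coins. This has three consequences.
\begin{enumerate}
\item[(B1)] In the blind run, given $\tau_j$, the hint has its prior law
conditioned on $B(\tau_j)$. It is independent of $x$ and the referee's coins.
\item[(B2)] In the blind run,
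$\E\ln\frac1{\Pr[H\in B(\tau_j)]}=I(H;\tau_j)\le rc$. Indeed, in the chain rule
the referee's messages contribute nothing and each reply contributes at most
$c$.
\item[(B3)] The ratio between the real and blind probabilities of $(x,\tau_j)$
is
\[
\rho_j=\frac{\Pr_{\rm real}[H\in B(\tau_j)\mid x]}{\Pr[H\in B(\tau_j)]}.
\]
Appending $z_{j+1}$ does not change this ratio. By Bayes' rule, $\rho_j$ is the
density at $x$ of the distribution $\E[D_H\mid H\in B(\tau_j)]$.
\end{enumerate}

Let $g_j$ be the density of $v$ given $(\tau_{j-1},z_j)$ in the blind run.
Conditioning also on $a_j$ does not change it, and a player can compute it from
the transcript. For a threshold $\Lambda\ge1$, the \emph{exposure time} $T$ is
the first $j$ with $g_j(v)>\Lambda$. If there is no such $j$, then $T=\infty$.

\begin{definition}
The hint $H$ is \emph{$(\Lambda,\xi)$-dormant} for $(r,c)$-games if, for every
such game, every deterministic player and every $1\le j\le r$,
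\[
\E_{\rm blind}\bigl[(1-\rho_j)_+\ind{T>j}\bigr]\le\xi .
\]
\end{definition}

\begin{lemma}[Exposure lemma]\label{lem:expose}
Let $H$ be $(\Lambda,\xi)$-dormant for $(r,c)$-games, and let $G$ be such a
game. Consider a player who has no hint, but is handed $x$ just after the
message $z_T$. He has a strategy that follows a blind run until that moment and
wins with probability at least $\val(G,H)-r\xi$.
\end{lemma}

\begin{proof}
Let $P$ be an optimal deterministic player for $H$. The new player draws an
imaginary hint from the prior and follows $P$. On receiving $x$, he redraws the
hint from its real law given $x$ and given $H\in B(\tau_{T-1})$, and continues
to follow $P$. If this conditioning is impossible, he gives up.

Let $R$ consist of $x$ and the transcript up to $z_T$, or the whole transcript
if $T=\infty$. For the new player, $R$ has its blind law. Given a value of $R$
that is possible in the real run, the referee's coins have the same law in both
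runs and are independent of the hint. So the conditional acceptance probability
is the same as in the real run.

The loss is thus at most the total variation distance between the real and
blind laws of $R$. By (B3), their ratio is $\rho_{\min(T-1,r)}$, where
$\rho_0=1$. The distance is
\[
\E_{\rm blind}\bigl(1-\rho_{\min(T-1,r)}\bigr)_+
\le\sum_{j=1}^r\E_{\rm blind}\bigl[(1-\rho_j)_+\ind{T>j}\bigr]\le r\xi .
\qedhere
\]
\end{proof}

A player with a different hint can imitate this strategy by trying to recognize
$T$ and $x$ on his own. His additional loss is at most the probability that his
recognition rule errs when applied to a complete blind run. In bounding this
probability we use a consequence of Markov's inequality: if $u\in V$ is uniform
and independent of the blind run, then
\begin{equation}\label{eq:decoy}
\Pr[\exists j\le r:\ g_j(u)>\Lambda]\le r/\Lambda .
\end{equation}

\subsection{Long random lists are dormant}

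For even $N$, the hint $\mathsf{List}_N$ consists of $N$ independent uniform
points of $V$. The first half are labeled $0$ and the second half $1$. The
secret is a uniformly chosen entry together with its label.

\begin{lemma}\label{lem:list}
$\mathsf{List}_N$ is $(\Lambda,\,2\sqrt{\Lambda rc/N})$-dormant for
$(r,c)$-games.
\end{lemma}

\begin{proof}
Fix $\tau_j$ and put $K=\ln(1/\Pr[H\in B(\tau_j)])$. Conditioned on
$B(\tau_j)$, the list has divergence $K$ from its prior, which is a product
distribution. By superadditivity and joint convexity, a random labeled entry
has divergence at most $K/N$ from uniform. By (B3), its density is $\rho_j$.
Since $z\ln z-z+1\ge(1-z)_+^2/2$ for $z\ge0$, the uniform average of
$(1-\rho_j)_+^2$ is at most $2K/N$.

In the blind run, the law of $x$ given $\tau_j$, restricted to the event $T>j$,
has density at most $2\Lambda$. The factor $2$ accounts for the label. Hence,
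by (B2),
\[
\E_{\rm blind}\bigl[(1-\rho_j)_+^2\ind{T>j}\bigr]
\le\frac{4\Lambda\,\E K}{N}\le\frac{4\Lambda rc}{N}.
\]
The lemma follows by Cauchy--Schwarz.
\end{proof}

\section{Verifying Wasserstein farness}

\begin{theorem}\label{thm:w}
Let $d\ge20$, $k=2^d$ and $0<\eps\le1/40$. Consider the task on $\{0,1\}^d$
whose yes-inputs have supports at Hamming distance at least $d/4$ from each
other, and whose no-inputs have $W(p_0,p_1)\le\eps$.
\begin{itemize}
\item (Lower bound) For every integer $2\le t\le k^{\eps/400}$, every
one-prover protocol of cost $t$ has gap $O(1/t)$.
\item (Upper bound) The task is verified by a one-round, one-prover protocol of
cost $O(k^{7\eps})$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The yes-inputs will be made of long random lists. For the no-inputs, let $V$ be
a Hamming cube and define the hint $\mathsf{Twin}_\eta$. It consists of a
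uniform point, labeled $0$, and a copy of that point with each coordinate
flipped independently with probability $\eta$, labeled $1$. The secret is one
of the two, chosen uniformly. We first show that exposing a point usually tells
it apart from its twin.

\begin{lemma}\label{lem:twin}
For every $(r,c)$-game $G$, every $\Lambda\ge1$ and every $\eta\le1/2$,
\[
\val(G,\mathsf{Twin}_\eta)\ge
\val(G,\mathsf{List}_N)-2r\sqrt{\Lambda rc/N}-r\Lambda^{-\eta}.
\]
\end{lemma}

\begin{proof}
The player imitates the strategy given by Lemmas~\ref{lem:expose}
and~\ref{lem:list}. At the first round in which $g_j$ exceeds $\Lambda$ on
either twin, he takes the twin with the larger value to be the secret.

Let $v'$ be the twin that is not the secret. By symmetry, it is an $\eta$-noisy
copy of $v$, and given $v$ it is independent of the blind run. The rule is
correct unless, for some $j$,
\[
g_j(v')>\Lambda\quad\text{and}\quad g_j(v')\ge g_j(v).
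\]
Fix $j$ and the transcript up to $z_j$. Call this event $A$, write $g=g_j$, and
put $\theta=1/(2-2\eta)\in[1/2,1]$. On $A$ we have
\[
g(v)\le g(v)^\theta g(v')^{1-\theta}
\le g(v)^\theta g(v')^\theta\Lambda^{1-2\theta}.
\]
The conditional probability of $A$ is $\E[g(v)\mathbf 1_A]$, where now $v$ is
uniform. Lemma~\ref{lem:hyper}, applied to $f=g^\theta$, and $\E g=1$ bound it
by $\Lambda^{1-2\theta}=\Lambda^{-\eta/(1-\eta)}\le\Lambda^{-\eta}$. Summing
over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w}]
\emph{Lower bound.} The hypothesis on $t$ gives $\eps d\ge400$. Use
$\lceil\log_2L\rceil\le d/10$ coordinates to name the block, and let $V$ be the
cube on the remaining coordinates. Set
\[
\eta=\eps/2,\qquad\Lambda=t^{10/\eps},\qquad N=2\lceil\Lambda t^{12}\rceil .
\]
For $r\le t$ and $c=2t$, the loss in Lemma~\ref{lem:twin} is at most $3t^{-4}$.
It remains to check the first hypothesis of Lemma~\ref{lem:hybrid}.

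With the hint $\mathsf{List}_N$ there are $LN\le t^{11/\eps}\le2^{11d/400}$
points in all. Any two have expected distance at least $0.45d$. By Hoeffding's
inequality, they are closer than $d/4$ with probability at most $e^{-0.08d}$.
The input therefore fails to be a yes-input with probability at most
$2^{22d/400}e^{-0.08d}\le2^{-d/20}\le1/t$.

With the hint $\mathsf{Twin}_\eta$, matching the twins couples $p_0$ with
$p_1$. The total number of flipped coordinates has mean at most $\eps dL/2$. By
the Chernoff bound, $W\le\eps$ except with probability
$e^{-\eps dL/6}\le1/t$.

\emph{Upper bound.} Arthur picks a uniform bit $b$, draws $v\sim p_b$, and
erases a random set of $\lfloor d/5\rfloor$ coordinates. He sends what remains
and asks for $b$. On a yes-input, the message determines $b$.

On a no-input, an optimal coupling produces points that differ in at most
$2\eps d$ coordinates with probability at least $1/2$. Since
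$\lfloor d/5\rfloor-2\eps d\ge d/10$, all these coordinates are erased with
probability at least $10^{-2\eps d}$. The two laws of the message thus have
total variation distance at most $1-\frac12100^{-\eps d}$, and Merlin errs with
probability at least $\frac14100^{-\eps d}$. Arthur runs
$O(100^{\eps d})=O(k^{7\eps})$ independent trials in parallel, and accepts if
every answer is right. The best probability of guessing all the bits is the
product of the individual ones, which is at most $1/3$.
\end{proof}

A black-box separation in the spirit of the one in~\cite{CPSTY26} follows.

\begin{corollary}
Suppose that two procedures each use at most $s$ samples from $(p_0,p_1)$.
Suppose their outputs have total variation distance at least $2/3$ when
$W\ge1/4$, and at most $1/3$ when $W\le\eps\le1/40$. Then
$s=\Omega(k^{\eps/400})$.
\end{corollary}

\begin{proof}
Arthur sends the output of a random one of the two procedures, and Merlin
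guesses which. This protocol has cost $s$ and gap at least $1/6$. Apply
Theorem~\ref{thm:w} with $t=\lfloor k^{\eps/400}\rfloor$.
\end{proof}

\section{Verifying many claims with the same samples}\label{sec:sum}

Let $p_0,p_1$ be distributions on $[q]^m$. We say that \emph{claim $j$ is true}
if their $j$-th marginals have disjoint supports, and \emph{false} if these
marginals are equal. We let Arthur give a separate verdict on each claim. A
protocol for the conjunction is the special case in which all verdicts agree.

\begin{theorem}\label{thm:sum}
Let $t\ge2$ be an integer, $m\le t$ and $q\ge t^{72}$. Consider a one-prover
protocol of cost $t$ that draws at most $s$ samples, with the following
guarantees for every $j$.
\begin{itemize}
\item (Completeness) If all claims are true, the honest Merlin has claim $j$
accepted with probability at least $\alpha$.
\item (Soundness) If claim $j$ is false and the others are true, no Merlin has
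claim $j$ accepted with probability above $\beta$.
\end{itemize}
Then
\[
\alpha-\beta\le\frac s{2m}+O(1/t).
\]
For $s\le m$, a one-round protocol of cost $s$ achieves $\alpha=1$ and
$\beta=1-s/(2m)$.
\end{theorem}

\begin{proof}
For the last statement, Arthur picks $s$ distinct random columns. For each he
picks a fresh bit $b$, draws a fresh row from $p_b$, reveals the entry in that
column, and asks for $b$. He accepts all claims if all answers are right. A
false claim is picked with probability $s/m$, and is then caught with
probability $1/2$.

For the lower bound we cannot use Lemma~\ref{lem:hybrid} directly. The same
claim must be false in every block, so the hints of the other blocks would tell
the referee which claim to test. We pass instead through a game that does not
depend on the false claim.

\paragraph{The yes-inputs.}
Set $\Lambda=t^9$, $N=2t^{32}$ and $q'=t^{69}$. In block $i$, each column takes
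values in $\{i\}\times[q']$; this fits in the alphabet because $Lq'\le q$. The
secret of block $i$ is a row $(v_{i1},\dots,v_{im})\in[q']^m$ with a label
$b_i$.

Give each \emph{cell} $(i,j)$ an independent hint $\mathsf{List}_N$ over
$[q']$. To draw the row, choose $b_i$ uniformly, and choose each $v_{ij}$
independently among the entries of its list that have label $b_i$. All claims
are true unless some list has the same value under both labels. This has
probability at most $Lm(N/2)^2/q'\le1/t$.

Let $G_\Pi$ end with Arthur's verdict on a uniformly random claim. By
Lemma~\ref{lem:blocks}, its value with these hints is at least $\alpha-O(1/t)$.

\paragraph{The opening game.}
To \emph{convert} a cell $(i,j)$ is to change the game in two ways. First, the
player loses the cell's list. He gets instead the unordered pair consisting of
$v_{ij}$ and an independent uniform decoy. Second, he may \emph{open} the cell
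once, at any of his turns, by naming a value. The opening is \emph{legal} if
that value is $v_{ij}$ and row $i$ has already been handed to Arthur. After a
legal opening the referee announces $b_i$, and it is the player's turn again.
After an illegal opening the game ends in rejection.

\begin{claim}
Converting one more cell lowers the value by at most $O(t^{-5})$.
\end{claim}

\begin{proof}
Regard the game before the conversion as a game with the single secret
$(v_{ij},b_i)$. The referee generates everything else, and sends the hints of
the other cells in his first message. This is valid because, given that secret,
the list of cell $(i,j)$ is independent of all other secrets and hints.
Counting openings as rounds, and padding with blank rounds, we obtain an
$(r,c)$-game with $r\le t+Lm\le2t^4$ and $c=O(t)$.

The new player imitates the strategy given by Lemmas~\ref{lem:expose}
and~\ref{lem:list}. As soon as the current density exceeds $\Lambda$ on one of
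his two candidates, he opens the cell with that candidate. If the opening is
legal, he learns the secret exactly at the exposure time, and the rest of the
game is unaffected.

This can go wrong in two ways. The decoy may cross the threshold, which by
\eqref{eq:decoy} has probability at most $r/\Lambda$. Or $v_{ij}$ may cross it
before row $i$ is handed to Arthur. Until the row is handed over, the blind run
makes no use of $v_{ij}$, so this too has probability at most $r/\Lambda$. The
total loss is at most
\[
2r\sqrt{\Lambda rc/N}+2r/\Lambda=O(t^{-5}).\qedhere
\]
\end{proof}

Convert all $Lm\le t^4$ cells, and let $P^*$ be an optimal player for the
resulting game. Let $\alpha_J$ be the probability that the game reaches
Arthur's verdicts and claim $J$ is accepted. Let $n_J$ be the number of rows
whose first opening is legal and lies in column $J$. Arthur receives at most
$s$ rows, so
\begin{equation}\label{eq:avg}
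\frac1m\sum_{J=1}^m\alpha_J\ge\alpha-O(1/t),\qquad\sum_{J=1}^m n_J\le s .
\end{equation}

\paragraph{The no-inputs.}
Fix $J\in[m]$. Let each block consist of two equally likely rows $y^0$ and
$y^1$, labeled $0$ and $1$. They share a uniform entry in column $J$, and all
their other entries are independent and uniform. Claim $J$ is false. Except
with probability $Lm/q'\le1/t$, the two rows of every block differ in every
other column, so the other claims are true.

A player who knows these rows can run $P^*$. For a column $j\ne J$, he gives
$P^*$ the unordered pair $\{y^0_j,y^1_j\}$. For column $J$, he gives it the
common entry and a fresh decoy. Whatever $J$ is, the secrets and the pairs have
exactly the joint law that they have in the opening game.

He answers the openings himself. If the first opening of a row is in a column
$j\ne J$, he answers with the label of the row that contains the named value.
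If it is in column $J$, he answers with a fresh fair coin. He repeats that
answer for later openings of the same row.

Couple this simulation with the opening game. Suppose that all openings in the
opening game are legal, and that the rows differ outside column $J$ as above.
Then the two runs agree unless one of the $n_J$ coins is wrong. The coins are
independent of the opening game, so this has probability at most $\E n_J/2$.
Lemma~\ref{lem:blocks}, applied to the verdict on claim $J$, gives
\[
\beta\ge\alpha_J-\tfrac12\E n_J-O(1/t).
\]
Averaging over $J$ and using \eqref{eq:avg} proves the theorem.
\end{proof}

\section{Verifying farness for decision trees: a round hierarchy}

Let $q$ be a prime power, $r\ge1$ and $V=\F_q^{r+3}$. The domain is
$\F_q\times V$, so $k=q^{r+4}$. On input $(i,v)$, a \emph{tree} reads $i$,
evaluates $r$ adaptively chosen linear functionals at $v$, and outputs a bit.
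Its \emph{advantage} is its mean under $p_1$ minus its mean under $p_0$. The
yes-inputs are those for which some tree has advantage $1$. The no-inputs are
those for which every tree has advantage at most $1/2$.

\begin{theorem}\label{thm:rounds}
The following hold for this task, with one prover.
\begin{itemize}
\item (Upper bounds) It can be verified with four samples, either in $r+1$
rounds with $O(r\log k)$ bits of communication, or in $r$ rounds with
$O((q+r)\log k)$ bits.
\item (Lower bound) For every integer $t$ with $\max(2,r)\le t\le q^{1/21}$,
every $r$-round protocol of cost $t$ has gap $O(1/t)$.
\end{itemize}
\end{theorem}

This time the random lists will be the no-inputs. For the yes-inputs we define
the hint $\mathsf{Tree}=(f_0,\dots,f_r)$. For $h<r$, the table $f_h$ assigns a
uniform linear functional on $V$ to each node in $\F_q^h$. The table $f_r$
assigns a uniform bit to each leaf in $\F_q^r$. All entries are independent. A
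point $v$ follows the path
\[
\nu_0(v)=(),\qquad\nu_{h+1}(v)=\bigl(\nu_h(v),\,f_h[\nu_h(v)](v)\bigr).
\]
Thus $\nu_h$ depends only on $f_{<h}=(f_0,\dots,f_{h-1})$. The secret is a
uniform $v$ with the label $f_r[\nu_r(v)]$.

\begin{lemma}\label{lem:tree}
Let $\Lambda=|V|/q$ and $\zeta=\sqrt{rc}\,q^{-1/3}$. Then $\mathsf{Tree}$ is
$(\Lambda,8r\zeta)$-dormant for $(r,c)$-games.
\end{lemma}

\begin{proof}
All probabilities refer to the blind run. Let $\mu_j$ be the law of $v$ given
$\tau_j$. If $T>j$, then $\mu_j(v)\le1/q$. Put $\lambda=q^{-2/3}$, and let
\[
w_j=\mu_j\{v':\nu_j(v')=\nu_j(v)\}
\]
be the posterior mass of the depth-$j$ node of $v$. For $1\le j\le h\le r$, let
$e_{j,h}$ be the total variation distance from uniform of the entry
$f_h[\nu_h(v)]$, given $(x,\tau_j,f_{<h})$.

\begin{claim}[Entries at or below a light node are nearly uniform]
\label{cl:light}
$\E[e_{j,h}\ind{w_j\le\lambda}]\le\zeta$.
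\end{claim}

\begin{proof}
For a node $\nu$ at depth $h$, let $K_\nu$ be the divergence from uniform of
$f_h[\nu]$, given $(\tau_j,f_{<h})$. Superadditivity and (B2) give
\[
\E\sum_\nu K_\nu\le I(f_h;\tau_j\mid f_{<h})\le rc .
\]
By (B1), given $(\tau_j,f_{<h})$, the secret is independent of $f_h$ and $v$
has law $\mu_j$. If $w_j\le\lambda$, the node $\nu_h(v)$ also has $\mu_j$-mass
at most $\lambda$. Hence $\E[K_{\nu_h(v)}\ind{w_j\le\lambda}]\le\lambda rc$.
Pinsker's and Jensen's inequalities give the bound $\sqrt{\lambda rc}=\zeta$.
\end{proof}

\begin{claim}[Each round advances by at most one level]\label{cl:level}
For $1\le j\le r$, we have
$\delta_j:=\Pr[T>j\text{ and }w_j>\lambda]\le3j\zeta$.
\end{claim}

\begin{proof}
Let $\mu$ be any distribution with $\mu(v)\le1/q$, and let $\phi$ be a uniform
linear functional. The set $\{v':\phi(v')=\phi(v)\}$ has expected $\mu$-mass at
most $2/q$. So its mass exceeds $\lambda$ with probability at most
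$2/(q\lambda)\le2\zeta$. The functional at the root is uniform and independent
of $(x,z_1)$, and therefore $\delta_1\le2\zeta$.

For $1\le j<r$, condition on $(x,\tau_j,z_{j+1},f_{<j})$. This determines
$w_j$, $\mu_{j+1}$, and whether $T>j+1$. By (B1), the message $z_{j+1}$ gives
no further information about $f_j$. So $\phi=f_j[\nu_j(v)]$ is within distance
$e_{j,j}$ of uniform. Moreover,
$w_{j+1}\le\mu_{j+1}\{v':\phi(v')=\phi(v)\}$. Splitting according to whether
$w_j>\lambda$, and using Claim~\ref{cl:light}, we get
\[
\delta_{j+1}\le\delta_j+\E[e_{j,j}\ind{w_j\le\lambda}]+2\zeta
\le\delta_j+3\zeta .\qedhere
\]
\end{proof}

By (B1) and (B3), $\rho_j=2\Pr[f_r[\nu_r(v)]=b\mid x,\tau_j]$. It follows that
$(1-\rho_j)_+\le2\E[e_{j,r}\mid x,\tau_j]$. The event $T>j$ is determined by
$(x,\tau_j)$, so Claims~\ref{cl:light} and~\ref{cl:level} give
\[
\E\bigl[(1-\rho_j)_+\ind{T>j}\bigr]\le2(\zeta+\delta_j)\le8r\zeta .\qedhere
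\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
\emph{Upper bounds.} Arthur picks a uniform bit $b$, draws $(i,v)\sim p_b$, and
sends $i$. Merlin names $r$ functionals in turn, receiving the value of each,
and finally guesses $b$. This takes $r+1$ rounds. A deterministic Merlin is a
tree, so the completeness is $1$ and the soundness is $3/4$. Four parallel
copies, all required to accept, have soundness $(3/4)^4<1/3$
\cite[Appendix C.1]{Gol98}. That result applies because, for a fixed input, the
samples can be regarded as part of Arthur's randomness. To save a round, Merlin
sends his first functional together with his next message for each of its $q$
possible values.

\emph{Lower bound.} Identify the $L=t^3$ blocks with elements of $\F_q$. With
the hint $\mathsf{Tree}$, we get a yes-input as long as both labels occur. The
labels of $v=0$ in the different blocks are independent fair bits, so this
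fails with probability at most $2^{1-L}$.

For the no-inputs, take $\mathsf{List}_N$ with $N=2q^{r+1}$. Within a block, a
tree has at most $2q^{r-1}$ internal nodes and $q^r$ leaves. There are thus at
most $\exp((2r+7)q^r)$ trees. By Hoeffding's inequality, each has advantage
above $1/2$ on the block with probability at most $\exp(-q^{r+1}/8)$. Since
$q\ge t^{21}$ and $r\le t$, a union bound over trees and blocks shows that we
get a no-input with probability $1-O(1/t)$.

Finally, consider an $(r,2t)$-game, and let $\Lambda=q^{r+2}$. A player holding
the list imitates the strategy given by Lemmas~\ref{lem:expose}
and~\ref{lem:tree}. He takes the secret to be the first listed point whose
density exceeds $\Lambda$. The $N-1$ other entries are uniform and independent
of the blind run. By \eqref{eq:decoy}, he errs with probability at most
$Nr/\Lambda=2r/q$. Therefore
\[
\val(G,\mathsf{Tree})-\val(G,\mathsf{List}_N)
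\le8r^2\sqrt{2rt}\,q^{-1/3}+2r/q=O(t^{-4}),
\]
and Lemma~\ref{lem:hybrid} completes the proof.
\end{proof}

\section{Verifying with two provers}

Our cheaters change their imaginary input when a sample is exposed. A second
prover prevents this, because Arthur can keep her view independent of his
sample.

\begin{theorem}\label{thm:two}
Let $\mathcal W\subseteq\{0,1\}^n$ be recognized by a circuit of size
$\poly(n)$. Suppose that Arthur, using one sample and his own coins, draws a
\emph{check} $\chi$, which is a predicate on $a$ specified bits of a witness.
Suppose that on each yes-input some $w\in\mathcal W$ passes the check with
probability at least $\alpha$, and that on each no-input every
$w\in\mathcal W$ passes with probability at most $\beta$.

Then for every constant $\delta\in(0,1/2]$ there is a protocol with two provers
who both know the input, with completeness $\alpha$ and soundness
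$\beta+3\delta$. It uses one sample and $\poly(a,\log n)$ bits of
communication.
\end{theorem}

\begin{proof}
We first describe a test of an oracle. The honest oracle contains
$\mathrm{Enc}(w)$ and a proof of proximity for membership in
$\mathrm{Enc}(\mathcal W)$. The test runs the verifier of
Lemma~\ref{lem:pcpp} $a\polylog n$ times, decodes the $a$ required bits using
Lemma~\ref{lem:ldc}, and evaluates $\chi$. It makes $Q=\poly(a,\log n)$
nonadaptive queries, and the law of each single query does not depend on
$\chi$. The honest oracle passes whenever $w$ passes $\chi$.

Call an oracle \emph{bad for $\chi$} if the test rejects it with probability at
least $1/2$. For a suitable $\gamma=1/(a\polylog n)$, an oracle whose encoded
part is $\gamma$-far from $\mathrm{Enc}(\mathcal W)$ is bad for every check.
Any other oracle is $\gamma$-close to some $\mathrm{Enc}(w)$ with
$w\in\mathcal W$, and is bad for every check that $w$ fails. So on a no-input,
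each fixed oracle is bad with probability at least $1-\beta$ over $\chi$.

In the protocol, Arthur draws $\chi$ once. He then performs
$M=\lceil(2Q/\delta)\ln(1/\delta)\rceil$ sequential repetitions of the test,
with fresh coins. In each he sends all $Q$ queries to Merlin, and a uniformly
chosen one of them to Nimue. At the end, he accepts if Merlin's answers passed
every test and always agreed with Nimue's.

\emph{Completeness.} Both provers answer from the same honest oracle.

\emph{Soundness.} Fix the provers' randomness. In each repetition, Nimue's
strategy is an oracle determined by her earlier queries. These queries are
jointly independent of $\chi$, so her oracle is bad with probability at least
$1-\beta$. By Markov's inequality, the probability that fewer than $\delta M$
repetitions have a bad oracle is at most $\beta/(1-\delta)\le\beta+2\delta$.

Now condition on $\chi$ and on the whole past, and suppose that the current
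oracle is bad. With probability at least $1/2$, Merlin must either fail the
test or disagree with the oracle on some query. Arthur then notices with
probability at least $1/Q$. So the probability that $\delta M$ such repetitions
occur and all pass is at most $(1-1/(2Q))^{\delta M}\le\delta$.
\end{proof}

\begin{corollary}\label{cor:two}
With two provers who both know the input, Arthur can use $O(1)$ samples to
verify
\begin{itemize}
\item $W(p_0,p_1)\ge1/4$ against $W(p_0,p_1)\le1/40$ on $\{0,1\}^d$, with
$\poly(d)$ bits of communication;
\item that all $m$ claims of Section~\ref{sec:sum} are true, against at least
one being false, with $\poly(m,\log q)$ bits of communication.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases Arthur picks a uniform bit $b$ and draws $v\sim p_b$.

For the first task, a witness is the table of a function
$F\colon\{0,1\}^d\to\{0,\dots,d\}$ that changes by at most $1$ along each edge.
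Arthur picks a uniform $\ell\in[d]$ and checks that $\ind{F(v)\ge\ell}=b$. The
check passes with probability
\[
\frac12+\frac{\E_{p_1}F-\E_{p_0}F}{2d}.
\]
By Kantorovich duality, the maximum of this quantity is $(1+W)/2$. Restricting
to integer values loses nothing, since a real-valued $F$ may be replaced by
$\lfloor F+U\rfloor$, with $U$ uniform on $[0,1)$, and then shifted.

For the second task, a witness is any list of tables
$F_1,\dots,F_m\colon[q]\to\{0,1\}$. Arthur checks that $F_j(v_j)=b$ for every
$j$. If all claims are true, some witness always passes. If one is false, every
witness passes with probability at most $1/2$.

Theorem~\ref{thm:two} gives a constant gap with one sample in each case. A
constant number of sequential repetitions~\cite{CPSTY26} gives completeness
$2/3$ and soundness $1/3$.
\end{proof}

\end{document}
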